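\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\begin{frontmatter}

\title{A Bang-Bang Principle of Dimension One Half for Singular Controls of
Nondegenerate Stochastic Recursive Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider stochastic recursive systems with a regular and a singular
control, under Lipschitz and boundedness conditions. The diffusion matrix is
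uncontrolled and uniformly elliptic, and the singular control has constant
directions and positive costs. In every dimension, and without convexity, we
prove that there is an optimal control in the weak formulation whose singular
component is almost surely carried by a set of times of Hausdorff dimension
at most $1/2$. Behind this is a bang-bang principle: for such a diffusion with
a bounded Markov drift, the time marginals produced by any integrable singular
control are also produced, with no larger expected effort, by a control
carried by such a set. An example shows that $1/2$ cannot be lowered and that
ellipticity cannot be dropped.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Singular stochastic control began with the spaceship problem of Bather and
Chernoff \cite{BC}, and it takes its name from the cases that can be solved.
In the follower problems of Bene\v{s}, Shepp and Witsenhausen \cite{BSW} and
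Karatzas and Shreve \cite{KS}, the optimal control makes an initial jump and
then reflects the state at a boundary. For Brownian motion reflected at a
point, the control is a local time. It is singular with respect to Lebesgue
measure, and it acts on a set of times of Hausdorff dimension $1/2$. The
formulation of the problem, however, admits every nondecreasing process. We
ask whether the behaviour seen in the solved cases is a general law.

In the classical problem the state is the $n$-dimensional process
\begin{equation}
\dd X_s=b(s,X_s)\dd s+\sigma(s,X_s)\dd W_s+G\dd\xi_s,\qquad X_{0-}=x_0,
\label{sde}
\end{equation}
where $\xi$ has $m$ nondecreasing components, and one minimizes
\begin{equation}
I(\xi)=\E\Big[\int_0^T\ell(s,X_s)\dd s+K\xi_T+\Psi(X_T)\Big].
\label{lincost}
\end{equation}

Three approaches to this problem bear on our question. The first identifies
the optimal state as a reflected diffusion. Soner and Shreve \cite{SS} did
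this for a convex problem in the plane, by proving that the free boundary is
smooth. Kruk \cite{Kr} and Dianetti and Ferrari \cite{DF} obtained
generalized Skorokhod problems in higher dimensions, under convexity and
structural conditions. For recent regularity results under concavity of the
value, see Chen and Qian \cite{CQ}. The second approach is compactness, as in
Haussmann and Suo \cite{HS}, Budhiraja and Ross \cite{BR} and Cohen
\cite{Co}. It gives optimal controls in the weak formulation in great
generality, but does not describe when they act. The third rewrites the
problem as a linear program over occupation measures; see Taksar \cite{Ta}
and Kurtz and Stockbridge \cite{KSt}.

Following Peng \cite{Pe}, a cost is called recursive when it is given by a
backward stochastic differential equation (BSDE). Wang \cite{Wa} treated a
one-dimensional linear singular control problem of this kind by reflection.
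Zhang \cite{Zh} introduced the general problem, with a regular control $v$
besides $\xi$, and studied its Hamilton-Jacobi-Bellman inequality and its
inaction region. That paper leaves open whether an optimal control exists, and
whether Wang's description by reflection extends. For regular controls alone,
existence results with relaxation or convexity conditions are given in
\cite{BLRT,BKMM}. We study the system of \cite{Zh} with an uncontrolled
diffusion coefficient:
\begin{equation}
\left\{
\begin{array}{l}
\dd X_s=b(s,X_s,v_s)\dd s+\sigma(s,X_s)\dd W_s+G\dd\xi_s,\\[2pt]
\dd Y_s=-f(s,X_s,Y_s,Z_s,v_s)\dd s-K\dd\xi_s+Z_s\cdot\dd W_s+\dd M_s,\\[2pt]
X_{0-}=x_0,\qquad Y_T=\Phi(X_T).
\end{array}
\right.
\label{fbsde}
\end{equation}
Here $M$ is a martingale orthogonal to $W$, and the cost is $J=Y_0+K\xi_0$.

Call a singular control \emph{thin} if, almost surely, $\dd\xi$ is carried by
a set of times of Hausdorff dimension at most $1/2$. Suppose that $\sigma$ is
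bounded, uniformly elliptic, Lipschitz in $x$ and $\frac12$-H\"older in $t$,
that $b$ is bounded, and that $G$ and $K>0$ are constant. We prove the
following, in the weak formulation and for all $n$ and $m$.

First, the marginal laws of (\ref{sde}) under any integrable control are
reproduced by a thin control with no larger expected effort (Theorem
\ref{bang}). This is an analogue of LaSalle's bang-bang principle \cite{La}.

Second, the problem (\ref{lincost}) has a thin optimal control whenever its
value is finite, $\ell$ is Borel, $\Psi$ is lower semicontinuous and both are
bounded below (Theorem \ref{classical}). State constraints are allowed. If
the coefficients are constant, $\ell$ is strictly convex in $x$ and $\Psi$ is
convex, then every optimal control is thin (Corollary \ref{convex}).

Third, under Lipschitz and boundedness conditions, the recursive problem
(\ref{fbsde}) has an optimal control with $v$ in feedback form and $\xi$ thin
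(Theorem \ref{main}). No convexity is assumed in $x$, $y$, $z$ or $v$. Apart
from its jumps, this control acts only when $(s,X_s)$ lies in a deterministic
set $\Sigma$, and the times of visit to $\Sigma$ have dimension at most
$1/2$. Thus $\Sigma$ plays the role of the reflecting boundary.

We know of no earlier result giving, in this generality, even an optimal
control that is singular with respect to Lebesgue measure. Our proof uses no
regularity of a free boundary. It compares, at each small scale, the mean push
received near a point with the displacement caused by the noise. Since the
total push is finite, the points where it competes with the noise at
infinitely many scales are visited on a set of times of dimension at most
$1/2$. If the control also acts at the other points, a nonlinear
Fokker-Planck equation splits its occupation measures into two different
admissible halves. So an extreme point of the linear program does not act
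there.

The use of extreme points goes back to Lindenstrauss \cite{Li}. Our local
estimate is a Campanato iteration, of the kind used for measure data by Duzaar
and Mingione \cite{DM} and for adjoint equations by Dong and Kim \cite{DK}.
The passage from measures to processes follows Figalli \cite{Fi} and Trevisan
\cite{Tr}.

Section \ref{s2} gives the assumptions and two preliminary lemmas. Section
\ref{s3} proves the bang-bang principle and its consequences for optimal
controls. Section \ref{s4} contains an example showing that the statements are
sharp. Three technical lemmas are proved in the Appendix.

\section{Formulation of the Problem}
\label{s2}

Let $Q=[0,T]\times\R^n$ and write $\bx=(t,x)$. We give $\R^{1+n}$ the
parabolic distance
\[
\mathsf d(\bx,\bx')=\max\{|t-t'|^{1/2},|x-x'|\}.
\]
Its open balls $B_r(\bx)$ have volume proportional to $r^{n+2}$. Fix a smooth
even probability density $\rho$ supported in $B_1(0)$, and put
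$\rho_\eps(t,x)=\eps^{-n-2}\rho(t/\eps^2,x/\eps)$. The operators $D$, $\dv$
and $\partial_j$ act on $x$, and repeated spatial indices are summed. A number
is \emph{dyadic} if it is a negative integer power of $2$. The letter $C$
denotes constants whose value may change. We make these assumptions.

\begin{description}
\item[(A1)] The function $\sigma:Q\to\R^{n\times d}$ is bounded and Lipschitz
for $\mathsf d$, and $a=\sigma\sigma^\top$ is uniformly positive definite.

\item[(A2)] The control set $U\subset\R^k$ is compact. The functions
$b(t,x,v)$, $f(t,x,y,z,v)$ and $\Phi(x)$ are continuous. Uniformly in the
other variables, they are Lipschitz in $(x,y,z)$ and $\frac12$-H\"older in
$t$. The functions $b$, $f(t,x,0,0,v)$ and $\Phi$ are bounded.

\item[(A3)] $G$ is a constant $n\times m$ matrix with columns $G^i$, and
$K=(K^1,\dots,K^m)$ is a constant row vector with all $K^i>0$.
\end{description}

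We extend $a$ to $\R^{1+n}$ by freezing $t$ at $0$ and at $T$. The vector
field $\beta_j=\frac12\partial_ka_{jk}$ is bounded.

\begin{definition}[Control]
A control consists of a filtered probability space satisfying the usual
conditions, a $d$-dimensional Brownian motion $W$ for its filtration, a
progressive $U$-valued process $v$, and an adapted c\`adl\`ag process $\xi$
with nondecreasing components, $\xi_{0-}=0$ and $\E|\xi_T|<\infty$. It is
admissible if $\E|\xi_T|^2<\infty$. It is strong if the filtration is the
augmented filtration of $W$.
\end{definition}

For an admissible control, (\ref{fbsde}) is a Lipschitz system for $X-G\xi$
and $Y+K\xi$. It therefore has a unique square integrable solution with
$M_0=0$; see \cite[Section 5]{KPQ}. The cost $J=Y_0+K\xi_0$ is defined in the
same way from any initial point $(t,x)$. As in \cite{Zh}, the \emph{value
function} $u(t,x)$ is the essential infimum of $J$ over strong admissible
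controls. We shall see that $u$ is deterministic, and that it bounds from below
the cost of every admissible control. An admissible control is \emph{optimal}
if $J=u(0,x_0)$ almost surely. Taking the initial time to be $0$ is only a
matter of notation.

\begin{definition}[Thin Control]
A finite measure on $[0,T]$ is thin if it is carried by a Borel set of
Hausdorff dimension at most $1/2$. A control is thin if the measure
$\sum_i\dd\xi^i$ is almost surely thin.
\end{definition}

A measure $\lambda$ is thin if and only if
\[
\liminf_{r\to0}\frac{\log\lambda((t-r,t+r))}{\log r}\le\frac12
\qquad\text{for $\lambda$-a.e. }t;
\]
see \cite[Chapter 10]{Fa}. Hence the thin measures form a Borel set for the
weak topology. Let $\xi^c$ be the continuous part of $\xi$. Since there are
only countably many jumps, a control is thin as soon as there is a Borel set
$\Sigma\subset Q$ such that, almost surely,
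\begin{equation}
\dim_H\{s:(s,X_s)\in\Sigma\}\le\frac12,\qquad
\int_0^T\mathbf 1_{\{(s,X_s)\notin\Sigma\}}\dd\xi^c_s=0.
\label{Sigma}
\end{equation}

\begin{remark}
\label{lift}
Our controls may jump at time $T$. Put
$\hat\Phi(x)=\min_{h\in\R^m_+}\{\Phi(x+Gh)+Kh\}$. This function is bounded and
Lipschitz, and the minimum is attained at a bounded Borel $h(x)$. We have
$\hat\Phi\le\Phi$. Moreover, the cost of a control for $\hat\Phi$ equals the
cost for $\Phi$ of the same control with the jump $h(X_T)$ added at $T$. So
the two problems have the same value, and it suffices to treat the case
\begin{equation}
\Phi(x)\le\Phi(x+Gh)+Kh,\qquad x\in\R^n,\ h\in\R^m_+ .
\label{compat}
\end{equation}
Under \emph{(\ref{compat})} a terminal jump is useless, so one may equally use
the left-continuous controls of \cite{Zh}.
\end{remark}

We use the comparison theorem for BSDEs in the following form.

\begin{lemma}[Comparison]
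\label{comp}
Fix an admissible control and $y_0\in\R$. Let $\bar Y$ be bounded, adapted and
c\`adl\`ag with $\bar Y_T=\Phi(X_T)$, and let $\bar Z$ be bounded and
progressive. Suppose that
\begin{equation}
A_s=\bar Y_s-y_0+\int_0^sf(r,X_r,\bar Y_r,\bar Z_r,v_r)\dd r+K\xi_s
-\int_0^s\bar Z_r\cdot\dd W_r
\label{defect}
\end{equation}
is nonnegative and nondecreasing. Then $J\ge y_0$ a.s., and $J=y_0$ a.s. if
and only if $A_T=0$ a.s.
\end{lemma}

\paragraph{Proof}
The difference $Y-\bar Y$ solves a linear BSDE with bounded coefficients,
terminal value $0$ and source $\dd A$. If $\mathcal E>0$ is its exponential
weight, then
$J-y_0=A_0+\E[\int_{(0,T]}\mathcal E_s\dd A_s\mid\mathscr F_0]$.
\hfill$\Box$

\medskip

The next lemma, proved in the Appendix, reduces the recursive cost to a
classical one. Put
\[
H(t,x,y,q)=\min_{v\in U}\big\{b(t,x,v)\cdot q
+f(t,x,y,\sigma(t,x)^\top q,v)\big\}.
\]

\begin{lemma}
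\label{value}
Assume \emph{(A1)--(A3)} and \emph{(\ref{compat})}. Then $u$ is deterministic,
bounded and Lipschitz for $\mathsf d$, and $u(T,\cdot)=\Phi$. Fix a bounded
Borel version of $Du$. For any control, define $A$ by \emph{(\ref{defect})}
with
\[
y_0=u(0,x_0),\qquad \bar Y_s=u(s,X_s),\qquad \bar Z_s=(\sigma^\top Du)(s,X_s).
\]
\emph{(i)} For every control, $A$ is nonnegative and nondecreasing.

\noindent\emph{(ii)} Let $\hat v:Q\to U$ be a Borel function attaining the
minimum in $H(\cdot,u,Du)$. The infimum of $\E A_T$ over the controls with
$v_s=\hat v(s,X_s)$ is zero.
\end{lemma}

\section{Bang-Bang Principle}
\label{s3}

Until we return to the recursive problem in Theorem \ref{main}, there is no
regular control. We assume (A1) and (A3), and $X$ solves (\ref{sde}) with a
bounded Borel drift $b:Q\to\R^n$. The solution $X$ is regarded as part of the
control. We fix an exponent $1<p<\frac{n+2}{n+1}$.

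\begin{definition}[Occupation Triple]
For $c\ge0$, let $\mathcal M_c$ be the set of triples $(\mu,\nu,\pi)$ in which
$\mu$, $\pi$ and the components of $\nu=(\nu^1,\dots,\nu^m)$ are finite
nonnegative measures on $Q$, $\pi$ is carried by $\{T\}\times\R^n$, and
\begin{equation}
\partial_t\mu-\tfrac12\partial_{jk}(a_{jk}\mu)+\dv(b\mu+G\nu)
=c\,\delta_{(0,x_0)}-\pi\qquad\text{in }\mathcal D'(\R^{1+n}).
\label{FP}
\end{equation}
We write $\mathcal M=\mathcal M_1$, $|\nu|=\sum_i\nu^i$ and
$\|\nu\|=|\nu|(Q)$.
\end{definition}

By It\^o's formula, every control gives a triple in $\mathcal M$ through
\begin{equation}
\int\varphi\,\dd\mu=\E\int_0^T\varphi(s,X_s)\dd s,\qquad
\int\varphi\,\dd\pi=\E\varphi(T,X_T)
\label{occ}
\end{equation}
and
\[
\int\varphi\,\dd\nu^i=\E\int_0^T\varphi(s,X_s)\dd\xi^{i,c}_s
+\E\sum_{0\le s\le T}\Delta\xi^i_s\int_0^1
\varphi(s,X_{s-}+rG\Delta\xi_s)\dd r .
\]
In particular $\nu^i(Q)=\E\xi^i_T$. The next two lemmas are proved in the
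Appendix.

\begin{lemma}
\label{compact}
If $(\mu,\nu,\pi)\in\mathcal M_c$, then $\pi(Q)=c$ and the time marginal of
$\mu$ is $c\,\dd t$. Moreover $\mu$ has a density, also denoted by $\mu$, with
$\|\mu\|_{L^p}\le C(c+\|\nu\|)$. For $R>0$ the set
\[
\mathcal K_R=\{(c,\mu,\nu,\pi):c\ge0,\ (\mu,\nu,\pi)\in\mathcal M_c,\
c+\|\nu\|\le R\}
\]
is convex, compact and metrizable for vague convergence. Along a convergent
sequence in $\mathcal K_R$, the densities $\mu$ converge weakly in $L^p$, and
the measures $\mu$ and $\pi$ converge narrowly.
\end{lemma}

\begin{lemma}
\label{realize}
Every $(\mu,\nu,\pi)\in\mathcal M$ is realized by a control, in the following
sense: \emph{(\ref{occ})} holds and, for all $i$ and all Borel $\varphi\ge0$,
\begin{equation}
\E\xi^i_T\le\nu^i(Q),\qquad
\E\int_0^T\varphi(s,X_s)\dd\xi^{i,c}_s\le\int\varphi\,\dd\nu^i .
\label{dom}
\end{equation}
\end{lemma}

Now fix $(\mu,\nu,\pi)\in\mathcal M$. In a time $r^2$ the noise moves the
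state by about $r$. The mean push received during a time $r^2$ spent in a ball
$B_r$ is $r^2|\nu|(B_r)/\mu(B_r)$. We single out the points where the second
quantity is much smaller than the first.

\begin{definition}[Light Point]
Let $0<\eta<1/2$. A point $\bx\in(0,T)\times\R^n$ is $\eta$-light if
\begin{equation}
|\nu|(B_r(\bx))\le r^{\eta-1}\mu(B_r(\bx))
\label{light}
\end{equation}
for all sufficiently small dyadic $r$. The Borel set of these points is
denoted by $E_\eta$, and we put $\Sigma=Q\setminus\bigcup_{j\ge3}E_{1/j}$.
\end{definition}

\begin{lemma}
\label{dim}
For any control realizing $(\mu,\nu,\pi)$, almost surely,
\[
\dim_H\{s:(s,X_s)\in\Sigma\}\le1/2 .
\]
\end{lemma}

\paragraph{Proof}
Fix $\eta$. For dyadic $r$, let $\Lambda_r$ be the set of points of $Q$ at
which (\ref{light}) fails. Choose a maximal $r/2$-separated subset
$\{\bx_j\}$ of $\Lambda_r$, and put $O_r=\bigcup_jB_r(\bx_j)$. This set
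contains the $r/2$-neighbourhood of $\Lambda_r$. The balls $B_r(\bx_j)$ have
bounded overlap, so
\begin{equation}
\mu(O_r)\le r^{1-\eta}\sum_j|\nu|(B_r(\bx_j))\le Cr^{1-\eta}\|\nu\| .
\label{Or}
\end{equation}

Put $\tau=r^{2+\eta}$, and cut $[0,T]$ into consecutive intervals
$I_1,I_2,\dots$ of length $\tau$, the last one possibly shorter. The process
$S=X-G\xi$ has bounded drift and diffusion coefficients, so its paths are
H\"older of every order below $1/2$. Hence, almost surely, for all small $r$,
\[
|S_s-S_t|<r/4\quad\text{and}\quad|s-t|^{1/2}<r/2
\qquad\text{whenever }|s-t|\le2\tau .
\]
For such $r$, suppose that $(t,X_t)\in\Lambda_r$ for some $t\in I_j$, where
$I_j$ is not one of the last two intervals. Then either the variation of
$G\xi$ on $I_j\cup I_{j+1}$ is at least $r/4$, or $(s,X_s)\in O_r$ for all
$s\in I_{j+1}$. So the number of intervals in which $\Lambda_r$ is visited is
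at most
\[
n_r=2+\frac{C|\xi_T|}{r}+\frac1\tau\int_0^T\mathbf 1_{O_r}(s,X_s)\dd s .
\]
By (\ref{occ}) and (\ref{Or}), $\E n_r\le Cr^{-1-2\eta}$. Therefore
\[
\E\sum_{r\text{ dyadic}}n_r\,\tau^{1/2+\eta}
\le C\sum_{r\text{ dyadic}}r^{\eta/2+\eta^2}<\infty .
\]
It follows that, almost surely, the set of times $t$ with
$(t,X_t)\in\Lambda_r$ for infinitely many dyadic $r$ has zero
$(\frac12+\eta)$-dimensional Hausdorff measure. This set contains every
$t\in(0,T)$ with $(t,X_t)\notin E_\eta$. Take $\eta=1/j$ and let
$j\to\infty$. \hfill$\Box$

\medskip

Our aim is to show that an extreme point of $\mathcal M$ does not push at
light points. We first study $\mu$ near such a point. With the centre $\bx$
understood, write
\[
\langle w\rangle_r=\frac1{|B_r|}\int_{B_r(\bx)}w,\qquad
\|w\|_r=\langle|w|^p\rangle_r^{1/p},\qquad
\osc_r(w)=\|w-\langle w\rangle_r\|_r .
\]
For $0<\theta<1$ we have
\begin{equation}
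|\langle w\rangle_{\theta r}-\langle w\rangle_r|\le\theta^{-n-2}\osc_r(w).
\label{means}
\end{equation}

\begin{lemma}
\label{decay}
Let $0<\gamma<1$ and $C_0>0$. There are a dyadic $\theta$ and a constant $C$
with the following property. Let $r\le1$, let $F$ be a finite vector measure,
and let $w\in L^p(B_r(\bx))$ satisfy
\[
\partial_tw-\tfrac12\partial_{jk}(\tilde a_{jk}w)+\dv(\tilde bw+F)=0
\qquad\text{in }\mathcal D'(B_r(\bx)),
\]
where $\tilde a$ and $\tilde b$ are measurable, $|\tilde a-a(\bx)|\le C_0r$
and $|\tilde b|\le C_0$. Then
\[
\osc_{\theta r}(w)\le\tfrac12\theta^\gamma\osc_r(w)
+C\big(r\|w\|_r+r^{-n-1}|F|(B_r(\bx))\big).
\]
\end{lemma}

\paragraph{Proof}
Let $\Gamma$ be the fundamental solution of the constant coefficient operator
$P_0=\partial_t-\frac12a_{jk}(\bx)\partial_{jk}$. With $B=B_r(\bx)$, put
\[
w_1=\tfrac12\partial_{jk}\Gamma*\big((\tilde a-a(\bx))_{jk}\,w\mathbf 1_B\big)
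-\partial_j\Gamma*\big((\tilde bw+F)_j\mathbf 1_B\big).
\]
We bound the first term by the parabolic Calder\'on-Zygmund inequality
$\|D^2\Gamma*\psi\|_{L^p}\le C\|\psi\|_{L^p}$. For the second we use Young's
inequality and
\[
\|D\Gamma\|_{L^p(B_{2r}(0))}\le Cr^{(n+2)/p-n-1},
\]
which holds because $p<\frac{n+2}{n+1}$. This gives
\[
\|w_1\|_r\le C\big(r\|w\|_r+r^{-n-1}|F|(B)\big).
\]
The function $w_0=w-w_1$ satisfies $P_0w_0=0$ in $B$. By the interior
estimates for the heat equation,
$\osc_{\theta r}(w_0)\le C_1\theta\osc_r(w_0)$ for $\theta\le1/2$, with $C_1$
independent of $\theta$. Hence
\[
\osc_{\theta r}(w)\le C_1\theta\osc_r(w)
+2\big(C_1+\theta^{-(n+2)/p}\big)\|w_1\|_r .
\]
Choose $\theta$ so that $C_1\theta\le\frac12\theta^\gamma$. \hfill$\Box$

\begin{lemma}
\label{positive}
For $|\nu|$-almost every $\bx\in E_\eta$ there is a number $c_\bx>0$ such
that, as $r\to0$,
\begin{equation}
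\|\mu-c_\bx\|_r\to0,\qquad|\nu|(B_r(\bx))=O(r^{n+1+\eta}).
\label{good}
\end{equation}
\end{lemma}

\paragraph{Proof}
Fix $\bx\in E_\eta$ and put $\gamma=1-\eta/2$. We apply Lemma \ref{decay} to
$w=\mu$ and $F=G\nu$. For a small dyadic $r_0$, put
\[
r_k=\theta^kr_0,\qquad c_k=\langle\mu\rangle_{r_k},\qquad
d_k=\osc_{r_k}(\mu).
\]
By (\ref{light}),
\begin{equation}
|\nu|(B_{r_k}(\bx))\le Cr_k^{n+1+\eta}c_k .
\label{nuk}
\end{equation}
Also $\|\mu\|_{r_k}\le c_k+d_k$. So, if $r_0$ is small enough, Lemma
\ref{decay} and (\ref{means}) give
\begin{equation}
d_{k+1}\le\theta^\gamma d_k+C_2r_k^\eta c_k,\qquad
|c_{k+1}-c_k|\le C_2d_k .
\label{rec}
\end{equation}
Put $C_3=C_2/(1-\theta^\gamma)$ and $y_k=c_k+C_3d_k$. Then
$y_{k+1}\le(1+C_2C_3r_k^\eta)y_k$, so $(c_k)$ is bounded.

Suppose that $c_k=O(r_k^s)$ for some $s\ge0$, and let
$0<s'<\min\{s+\eta,\gamma\}$. By (\ref{rec}), $d_k=O(r_k^{s'})$, and $c_k$
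converges to a limit $c_\bx\ge0$ with $|c_k-c_\bx|=O(r_k^{s'})$. The case
$s=0$, together with (\ref{nuk}), proves (\ref{good}).

It remains to show that $c_\bx>0$ almost everywhere. If $c_\bx=0$, we can
repeat the last argument, and finitely many repetitions give $c_k=O(r_k^s)$
for any $s<\gamma$. Take $s>1-\eta$. Then (\ref{nuk}) yields
\begin{equation}
|\nu|(B_r(\bx))=o(r^{n+2}).
\label{null}
\end{equation}
The points satisfying (\ref{null}) form a $|\nu|$-null set. Indeed, within a
fixed ball, consider the points at which $|\nu|(B_r(\bx))\le\eps r^{n+2}$ for
all $r\le1/j$. They are covered by $Cj^{n+2}$ balls of radius $1/j$ centred at
such points, so they have $|\nu|$-measure at most $C\eps$. Let $j\to\infty$,
and then $\eps\to0$. \hfill$\Box$

\medskip

Next we split a smoothed version of the triple into two halves. For
$0<\eps<1$, define $\nu^\eps=\nu*\rho_\eps$, $\pi^\eps=\pi*\rho_\eps$ and
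\[
\mu^\eps=\mu*\rho_\eps+\eps,\qquad
a^\eps=\frac{(a\mu)*\rho_\eps+\eps a}{\mu^\eps},\qquad
b^\eps=\frac{(b\mu)*\rho_\eps+\eps\beta}{\mu^\eps}.
\]
The matrix $a^\eps(\bx)$ is an average of values of $a$ on $B_\eps(\bx)$. So it
is uniformly elliptic, and
\begin{equation}
|a^\eps-a|\le C\eps,\qquad|b^\eps|\le C,
\label{coef}
\end{equation}
with $C$ independent of $\eps$. Put
\[
P_\eps w=\partial_tw-\tfrac12\partial_{jk}(a^\eps_{jk}w)+\dv(b^\eps w).
\]
Since $\frac12\partial_{jk}a_{jk}=\dv\beta$, equation (\ref{FP}) gives
\begin{equation}
P_\eps\mu^\eps+\dv(G\nu^\eps)=\rho_\eps(\cdot-(0,x_0))-\pi^\eps .
\label{FPeps}
\end{equation}
We shall use the Lipschitz function
\[
\kappa(g)=g+\tfrac12(1-g^2)^+ .
\]
It maps $[-1,1]$ onto itself, it equals $g$ for $|g|\ge1$, and
$\kappa(0)=\frac12$.

\begin{lemma}[Splitting]
\label{split}
There is a Borel function $g_\eps$ on $(-1,T+1)\times\R^n$, with
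$|g_\eps|\le1$, such that $w_\eps=g_\eps\mu^\eps$ satisfies
\begin{equation}
P_\eps w_\eps+\dv\big(\kappa(g_\eps)G\nu^\eps\big)=-g_\eps\pi^\eps
\label{spliteq}
\end{equation}
in the sense of distributions.
\end{lemma}

\paragraph{Proof}
Here $\eps$ is fixed, and constants may depend on it. Since $\mu^\eps\ge\eps$,
the matrix $a^\eps$ is Lipschitz in $x$. Thus $P_\eps$ is a uniformly
parabolic operator in divergence form with bounded coefficients. The functions
$\nu^\eps/\mu^\eps$ and $\pi^\eps/\mu^\eps$ are bounded, and
$\nu^\eps(t,\cdot)$ is bounded in $L^2(\R^n)$. Therefore
\[
w\mapsto\kappa(w/\mu^\eps)G\nu^\eps,\qquad w\mapsto(w/\mu^\eps)\pi^\eps
\]
are Lipschitz maps on $L^2(\R^n)$, uniformly in $t$. The linear energy
estimate and the contraction principle now give a solution
\[
w\in C([-1,T+1];L^2)\cap L^2(-1,T+1;H^1),\qquad w(-1,\cdot)=0,
\]
of (\ref{spliteq}) with $g_\eps=w/\mu^\eps$.

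Choose a sign and put $y=\pm w-\mu^\eps$. By (\ref{FPeps}),
\[
P_\eps y+\dv\big((\pm\kappa(g_\eps)-1)G\nu^\eps\big)
=-\frac{y}{\mu^\eps}\pi^\eps-\rho_\eps(\cdot-(0,x_0)).
\]
On $\{y>0\}$ we have $|g_\eps|>1$, so $\pm\kappa(g_\eps)-1=y/\mu^\eps$ there,
and the right side is nonpositive. Since $y+\eps$ lies in the energy space, we
may test the equation with $y^+$. For some $\lambda>0$ this gives
\[
\frac{\dd}{\dd t}\int(y^+)^2\dd x+\lambda\int|Dy^+|^2\dd x
\le C\int y^+|Dy^+|\dd x .
\]
As $y^+=0$ at $t=-1$, Young's and Gronwall's inequalities yield $y^+=0$. Hence
$|w|\le\mu^\eps$. \hfill$\Box$

\medskip

We can now prove the central result.

\begin{theorem}
\label{extreme}
Assume \emph{(A1)} and \emph{(A3)}, with $b$ bounded and Borel. If
$(\mu,\nu,\pi)$ is an extreme point of $\mathcal M$, then
$|\nu|(Q\setminus\Sigma)=0$. Every control realizing it satisfies
\emph{(\ref{Sigma})}, and so is thin.
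\end{theorem}

\paragraph{Proof}
\emph{Step 1: the limit of the splitting.} Along a sequence $\eps\to0$ there
are weak-$*$ limits, all bounded by $1$ in absolute value,
\[
\begin{array}{rcll}
g_\eps&\rightharpoonup&g&\text{in }L^\infty((-1,T+1)\times\R^n),\\
\kappa(g_\eps)*\rho_\eps&\rightharpoonup&g'&\text{in }L^\infty(|\nu|),\\
g_\eps*\rho_\eps&\rightharpoonup&g''&\text{in }L^\infty(\pi).
\end{array}
\]
The functions $\mu^\eps$, $a^\eps\mu^\eps$ and $b^\eps\mu^\eps$ converge in
$L^1_{\rm loc}$ to $\mu$, $a\mu$ and $b\mu$. Hence $w_\eps$, $a^\eps w_\eps$
and $b^\eps w_\eps$ converge weakly in $L^1_{\rm loc}$ to $g\mu$, $ga\mu$ and
$gb\mu$. For a test function $\varphi$,
\[
\int\varphi\,\kappa(g_\eps)\nu^\eps
=\int\big(\varphi\,\kappa(g_\eps)\big)*\rho_\eps\,\dd\nu
=\int\varphi\,\big(\kappa(g_\eps)*\rho_\eps\big)\dd\nu+O(\eps),
\]
and this tends to $\int\varphi g'\dd\nu$. In the same way
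$g_\eps\pi^\eps\to g''\pi$. Passing to the limit in (\ref{spliteq}), we see
that $(g\mu,g'\nu,g''\pi)$ is a signed solution of (\ref{FP}) with $c=0$.
Thus both triples
\[
\big((1\pm g)\mu,\ (1\pm g')\nu,\ (1\pm g'')\pi\big)
\]
belong to $\mathcal M$. Their midpoint is extreme, so
\begin{equation}
w_\eps\rightharpoonup0\ \text{ in }L^1_{\rm loc},\qquad
g'=0\quad|\nu|\text{-a.e.}
\label{trivial}
\end{equation}

\emph{Step 2: no boundary layer forms at a light point.} Fix
$\bx\in E_\eta$ satisfying (\ref{good}) with $c_\bx>0$. We claim that
\begin{equation}
\big(\kappa(g_\eps)*\rho_\eps\big)(\bx)\to\tfrac12 .
\label{half}
\end{equation}
In this step, constants may depend on $\bx$ but not on $\eps$. Take $r_0$
small, with $B_{2r_0}(\bx)\subset(0,T)\times\R^n$, and let
$\eps\le r\le r_0$. Then $\pi^\eps=0$ on $B_r(\bx)$. From
$|w_\eps|\le\mu^\eps$ and (\ref{good}) we get
\[
\|w_\eps\|_r\le C\|\mu\|_{2r}+\eps\le C,\qquad
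\int_{B_r(\bx)}|\kappa(g_\eps)G\nu^\eps|\le C|\nu|(B_{2r}(\bx))
\le Cr^{n+1+\eta}.
\]
By (\ref{coef}), Lemma \ref{decay} applies to (\ref{spliteq}) on $B_r(\bx)$.
With $\gamma=1-\eta/2>\eta$, it gives
\[
\osc_{\theta r}(w_\eps)\le\theta^\gamma\osc_r(w_\eps)+Cr^\eta .
\]
Put $r_k=\theta^kr_0$. By iteration, $\osc_{r_k}(w_\eps)\le Cr_k^\eta$ as long
as $r_k\ge\eps$. Let $k$ be the last such index. Summing (\ref{means}), we
obtain for every $j\le k$
\[
\|w_\eps\|_\eps\le C\|w_\eps\|_{r_k}
\le C\big(r_j^\eta+|\langle w_\eps\rangle_{r_j}|\big),
\]
with $C$ independent of $j$. For fixed $j$, the last term tends to zero by
(\ref{trivial}). Letting $\eps\to0$ and then $j\to\infty$, we find that
$\|w_\eps\|_\eps\to0$.

On the other hand, by (\ref{good}),
\[
\sup_{B_\eps(\bx)}|\mu^\eps-c_\bx|\le C\|\mu-c_\bx\|_{2\eps}+\eps\to0 .
\]
Since $c_\bx>0$, it follows that $\langle|g_\eps|\rangle_\eps\to0$. As
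$\kappa$ is Lipschitz and $\kappa(0)=\frac12$, this proves (\ref{half}).

\emph{Step 3: conclusion.} By Lemma \ref{positive}, (\ref{half}) holds
$|\nu|$-a.e. on $E_\eta$. Dominated convergence and (\ref{trivial}) give
\[
\tfrac12|\nu|(E_\eta)=\int_{E_\eta}g'\,\dd|\nu|=0 .
\]
Hence $|\nu|(Q\setminus\Sigma)=0$. For a control realizing the triple, the
first part of (\ref{Sigma}) is Lemma \ref{dim}. The second is (\ref{dom}) with
$\varphi=\mathbf 1_{Q\setminus\Sigma}$. \hfill$\Box$

\begin{theorem}[Bang-Bang Principle]
\label{bang}
Assume \emph{(A1)} and \emph{(A3)}, with $b$ bounded and Borel. For every
control $\xi$ of \emph{(\ref{sde})}, with state $X$, there is a thin control
$\tilde\xi$, possibly on another probability space, whose state $\tilde X$
satisfies
\[
\operatorname{Law}(\tilde X_t)=\operatorname{Law}(X_t)\quad(0\le t\le T),
\qquad\E\tilde\xi^i_T\le\E\xi^i_T\quad(1\le i\le m).
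\]
\end{theorem}

\paragraph{Proof}
Let $(\mu,\nu,\pi)$ be the triple of $\xi$, and put $R=1+\|\nu\|$. By Lemma
\ref{compact} and Choquet's theorem, $(1,\mu,\nu,\pi)$ is the barycentre of a
probability $\Pi$ carried by the extreme points $e=(c_e,\mu_e,\nu_e,\pi_e)$ of
$\mathcal K_R$. If $c_e=0$, then $\mu_e=\pi_e=0$.

Identify $\mathcal M$ with the quadruples having $c=1$. If $e$ is extreme in
$\mathcal K_R$ and $c_e>0$, then $e/c_e$ is extreme in $\mathcal M$. Indeed,
put $|e|=c_e+\|\nu_e\|$, which is additive. If $e/c_e=(e_1+e_2)/2$ with
$e_1,e_2\in\mathcal M$, then $e$ is a proper convex combination of the points
$|e|e_i/|e_i|$ of $\mathcal K_R$. So both $e_i$ are multiples of $e$, and
$e_1=e_2$.

We describe a control by the law of $(S,\dd\xi)$, where $S=X-G\xi$. This pair
lies in the product of $C([0,T];\R^n)$ with $m$ copies of the Polish space of
finite measures on $[0,T]$. A law with $\E|\xi_T|<\infty$ comes from a control
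exactly when $S_0=x_0$ and $S$ solves the martingale problem with coefficients
$b(s,X_s)$ and $a(s,X_s)$. This amounts to countably many linear conditions
with bounded Borel integrands. Conditions (\ref{occ}) and (\ref{dom}) also
reduce to countably many Borel conditions. Hence the pairs formed by a triple
and a law realizing it make up a Borel set. By Lemma \ref{realize} and the
Jankov-von Neumann theorem \cite[Theorem 18.1]{Ke}, there is a universally
measurable choice of a law $\mathbb P_e$ realizing $e/c_e$.

The probability
$\tilde{\mathbb P}=\int_{\{c_e>0\}}c_e\mathbb P_e\,\Pi(\dd e)$ is the law of a
control. This control is thin by Theorem \ref{extreme}. It satisfies
(\ref{occ}), and
\[
\E\tilde\xi^i_T\le\int\nu^i_e(Q)\,\Pi(\dd e)=\nu^i(Q)=\E\xi^i_T .
\]
By (\ref{occ}), the marginals of $\tilde X$ and $X$ agree at $T$ and at almost
every $t$. By right continuity they agree at every $t$. \hfill$\Box$

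\begin{theorem}
\label{classical}
Assume \emph{(A1)} and \emph{(A3)}, with $b$ bounded and Borel. Let
$\ell:Q\to(-\infty,\infty]$ be Borel, let $\Psi:\R^n\to(-\infty,\infty]$ be
lower semicontinuous, and let both be bounded below. If the cost
\emph{(\ref{lincost})} is finite for some control, then its infimum is
attained by a control satisfying \emph{(\ref{Sigma})} for some Borel set
$\Sigma\subset Q$.
\end{theorem}

\paragraph{Proof}
Consider on $\mathcal M$ the affine functional
\[
\mathcal I(\mu,\nu,\pi)=\int\ell\,\dd\mu+\sum_iK^i\nu^i(Q)+\int\Psi\,\dd\pi .
\]
On each of its sublevel sets $\|\nu\|$ is bounded, since all $K^i>0$. Where
$\|\nu\|$ is bounded, $\mathcal I$ is lower semicontinuous by Lemma
\ref{compact}. For the first term, add a constant to make $\ell\ge0$,
approximate $\ell$ from below by bounded functions with compact support, and
use weak convergence in $L^p$.

The minimizers of $\mathcal I$ therefore form a nonempty compact convex set,
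which is a face of $\mathcal M$. By the Krein-Milman theorem, it contains an
extreme point of $\mathcal M$. A control realizing this point has cost at most
$\min\mathcal I$, while the cost of any control is the value of $\mathcal I$
at its own triple. So the realizing control is optimal, and Theorem
\ref{extreme} gives (\ref{Sigma}). \hfill$\Box$

\medskip

Taking $\ell$ and $\Psi$ infinite outside a closed set imposes a state
constraint. No regularity of that set is needed.

\begin{corollary}
\label{convex}
In Theorem \ref{classical}, suppose in addition that $b$ and $\sigma$ are
constant, that $\ell(t,\cdot)$ is finite and strictly convex for each $t$, and
that $\Psi$ is convex. Then every optimal control is thin.
\end{corollary}

\paragraph{Proof}
Let $\xi$ be optimal. The increments of $W$ after $t$ are independent of
$\mathscr F_t$, so $\bar\xi_t=\E[\xi_t\mid W]$ defines a strong control. Its
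state is $\E[X_t\mid W]$. By Jensen's inequality $\bar\xi$ is optimal, and by
strict convexity and right continuity $G\xi=G\bar\xi$ on $[0,T)$. Averaging
two strong optimal controls shows in the same way that, on $[0,T)$, $G\xi$ is
the same function of $W$ for all optimal controls. By Theorem \ref{classical},
its variation measure is thin.

Write $\dd\xi=\vartheta\,\dd\lambda$, with $\lambda=\sum_i\xi^i$ and
$\vartheta$ optional. Deleting the part of $\dd\xi$ where $G\vartheta=0$
leaves $X$ unchanged, and lowers the cost unless that part vanishes. Hence
$\dd\lambda$ is absolutely continuous with respect to the variation of $G\xi$,
and so it is thin. \hfill$\Box$

\medskip

We now return to the recursive system.

\begin{theorem}
\label{main}
Assume \emph{(A1)--(A3)} and let $x_0\in\R^n$. Every admissible control of
\emph{(\ref{fbsde})} has $J\ge u(0,x_0)$ a.s. Moreover, there are a Borel
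function $\hat v:Q\to U$, a Borel set $\Sigma\subset Q$ and an optimal
control, not necessarily strong, such that $v_s=\hat v(s,X_s)$ and
\emph{(\ref{Sigma})} holds. In particular, almost surely, $\dd\xi$ is carried
by a set of times of Hausdorff dimension at most $1/2$, and is singular with
respect to Lebesgue measure.
\end{theorem}

\paragraph{Proof}
By Remark \ref{lift} we may assume (\ref{compat}), since a jump at $T$ does
not affect (\ref{Sigma}). The lower bound follows from Lemma \ref{value}(i)
and Lemma \ref{comp}.

Since $U$ is compact, there is a Borel minimizer $\hat v$ as in Lemma
\ref{value}(ii). Consider the classical problem with the bounded Borel data
\[
b(\cdot,\hat v),\qquad \ell=f(\cdot,u,\sigma^\top Du,\hat v),\qquad\Psi=\Phi .
\]
Its controls are the controls of (\ref{fbsde}) with $v_s=\hat v(s,X_s)$.
Taking expectations in (\ref{defect}) gives $I(\xi)=u(0,x_0)+\E A_T$. By Lemma
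\ref{value} and Theorem \ref{classical}, there is such a control which
satisfies (\ref{Sigma}) and has $\E A_T=0$. Thus $A\equiv0$.

Now (\ref{defect}) expresses $K\xi_T$ as a bounded variable plus the
stochastic integral of a bounded process. Since all $K^i>0$, we get
$\E|\xi_T|^2<\infty$, so the control is admissible. Lemma \ref{comp} gives
$J=u(0,x_0)$. \hfill$\Box$

\begin{remark}
The model of \cite{Zh} allows $\sigma$ to degenerate and to depend on $v$.
Degeneracy can destroy the conclusion, as the next section shows. A
controlled, uniformly elliptic $\sigma$ is not covered here: an optimal
feedback may make $a$ discontinuous, and Lemma \ref{decay} then no longer
applies. Theorem \ref{main} also makes no claim that a strong optimal control
exists. Finally, the dimension bound concerns a Borel set carrying $\dd\xi$,
and not the closed support of $\dd\xi$.
\end{remark}

\section{Example}
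\label{s4}

One family of problems shows that the number $1/2$ is sharp, that ellipticity
is needed, and that not every optimal control has to be thin.

\begin{example}
\upshape
Let $n=m=d=1$ and $G=K=1$. Let $b$ and $\sigma$ be constants, with no regular
control. Choose $\Phi\in C_b^\infty(\R)$ with $\Phi'\ge-1$, equality holding
exactly on $[-1,0]$. Choose a smooth $\psi\ge0$ vanishing outside $(-1,0)$,
and put
\[
f(x,z)=\psi(x)-\tfrac12\sigma^2\Phi''(x)-b\Phi'(x)
+\sin\big(z-\sigma\Phi'(x)\big).
\]
Take $y_0=\Phi(x_0)$, $\bar Y=\Phi(X)$ and $\bar Z=\sigma\Phi'(X)$ in Lemma
\ref{comp}, which does not use ellipticity. It\^o's formula gives
\[
A_t=\int_0^t\psi(X_s)\dd s+\int_0^t\big(\Phi'(X_s)+1\big)\dd\xi^c_s
+\sum_{0\le s\le t}\int_{X_{s-}}^{X_s}\big(\Phi'(x)+1\big)\dd x .
\]
So $J\ge\Phi(x_0)$, with equality exactly when $A_T=0$.

Suppose first that $x_0=0$ and that $\psi>0$ on $(-1,0)$. The state has no
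negative jumps. Hence $A_T=0$ means that $X\ge0$, that $\xi$ is continuous,
and that $\xi$ increases only when $X=0$. By Skorokhod's lemma, the only
optimal control is
\[
\xi_t=\max_{0\le s\le t}(-bs-\sigma W_s).
\]

(a) For $\sigma=1$ and $b=0$, this control is nonzero and H\"older of every
order below $1/2$. So it gives no mass to any set of dimension less than
$1/2$, and the bound in Theorem \ref{main} cannot be improved.

(b) For $\sigma=0$ and $b=-1$, the only optimal control is $\xi_t=t$, which is
absolutely continuous.

(c) Now let $\sigma=1$, $b=0$, $\psi=0$ and $x_0=-1/2$. Pushing at unit rate
until $X$ leaves $(-1,0)$, and never afterwards, gives $A_T=0$. This control
is optimal and is not thin.
\end{example}

\appendix

\section{Occupation Triples and the Value Function}

We use two known results. The first is classical parabolic theory
\cite[Chapter IV]{LSU}. Under (A1), for $\psi\in C_c^\infty(\R^{1+n})$, the
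problem
\[
\partial_t\varphi+\tfrac12a_{jk}\partial_{jk}\varphi=-\psi,\qquad
\varphi(T,\cdot)=0,
\]
has a solution in $C_b^{1,2}(Q)$. The conjugate exponent $p'$ exceeds $n+2$,
so the Gaussian bounds for the fundamental solution and its gradient give
\begin{equation}
\|\varphi\|_\infty+\|D\varphi\|_\infty\le C\|\psi\|_{L^{p'}(Q)} .
\label{gauss}
\end{equation}

The second is the superposition principle \cite[Theorem 2.5]{Tr}. Let
$(\mu_t)$ be a narrowly continuous curve of probabilities on $\R^n$, over a
compact time interval, which solves a Fokker-Planck equation. Suppose that the
drift and the nonnegative diffusion matrix are Borel and integrable for
$\mu_t(\dd x)\dd t$. Then the corresponding martingale problem has a solution
with marginals $(\mu_t)$.

\paragraph{Proof of Lemma \ref{compact}}
The measures are finite and the coefficients are bounded. By cutting off and
smoothing, (\ref{FP}) therefore gives, for all $\varphi\in C_b^{1,2}(Q)$,
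\[
\int\varphi\,\dd\pi=c\varphi(0,x_0)
+\int\big(\partial_t\varphi+\tfrac12a_{jk}\partial_{jk}\varphi
+b\cdot D\varphi\big)\dd\mu+\int D\varphi\cdot G\,\dd\nu .
\]
Functions of $t$ alone give $\pi(Q)=c$ and the time marginal of $\mu$. The
function in (\ref{gauss}) gives
$|\int\psi\,\dd\mu|\le C(c+\|\nu\|)\|\psi\|_{L^{p'}}$, which is the $L^p$
bound.

On $\mathcal K_R$ all masses are bounded, and $\mu$ is bounded in $L^p$. So
every sequence has a vaguely convergent subsequence, along which $\mu$
converges weakly in $L^p$. This suffices to pass to the limit in (\ref{FP}),
including the term $b\mu$. Since $\|\nu\|$ is lower semicontinuous, the limit
lies in $\mathcal K_R$. The masses $cT$ of $\mu$ and $c$ of $\pi$ converge to
those of the limit, so these measures converge narrowly. \hfill$\Box$

\paragraph{Proof of Lemma \ref{realize}}
Extend $\mu$ to a measure $\bar\mu$ on $\R^{1+n}$, using
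$\dd t\,\delta_{x_0}(\dd x)$ for $t<0$ and $\dd t\,\pi(\dd x)$ for $t>T$. Put
$\bar a=a\mathbf 1_Q$ and $\bar b=b\mathbf 1_Q$. Then
\[
\partial_t\bar\mu-\tfrac12\partial_{jk}(\bar a_{jk}\bar\mu)
+\dv(\bar b\bar\mu+G\nu)=0 .
\]
Let $\omega_\eps$ be a smooth approximate identity which is Gaussian in $x$
and is supported in $|t|\le\eps$. Put
\[
\mu_\eps=\bar\mu*\omega_\eps>0,\qquad
(a_\eps,b_\eps,\alpha_\eps)
=\frac{(\bar a\bar\mu,\ \bar b\bar\mu,\ \nu)*\omega_\eps}{\mu_\eps}.
\]
The probability densities $\mu_\eps(t,\cdot)$ solve the Fokker-Planck equation
with diffusion matrix $a_\eps$ and drift $b_\eps+G\alpha_\eps$. The
superposition principle gives a corresponding process $X^\eps$ on $[-1,T+1]$.
Define
\[
\xi^\eps_t=\int_{-1}^t\alpha_\eps(s,X^\eps_s)\dd s,\qquad
S^\eps=X^\eps-G\xi^\eps .
\]
For bounded continuous $\varphi$,
\begin{equation}
\E\int\varphi(s,X^\eps_s)\dd\xi^\eps_s=\int\varphi\,(\nu*\omega_\eps)
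\to\int\varphi\,\dd\nu .
\label{nulim}
\end{equation}
The process $S^\eps$ has uniformly bounded coefficients $b_\eps(s,X^\eps_s)$
and $a_\eps(s,X^\eps_s)$, and $S^\eps_{-1}\to x_0$ in law. Hence the laws of
$(S^\eps,\dd\xi^\eps)$ are tight. By Skorokhod's representation we may assume
that, along a sequence and almost surely, $S^\eps\to S$ uniformly and
$\dd\xi^\eps\to\dd\xi$ weakly. The measure $\dd\xi$ is carried by $[0,T]$.
Take $\xi$ right continuous and put $X=S+G\xi$. By monotonicity,
\begin{equation}
X^\eps_{s_\eps}\to X_s\qquad\text{whenever }s_\eps\to s\text{ and }
\Delta\xi_s=0 .
\label{cont}
\end{equation}
So $X$ has occupation measure $\bar\mu$ on $[-1,T+1]$, and $X_{T+1}$ has law
$\pi$.

For a continuous field $\tilde b$ with compact support,
\[
\int|b_\eps-\tilde b|\,\mu_\eps
\le\iint|\bar b(\by)-\tilde b(\bx)|\,\omega_\eps(\bx-\by)\,\dd\bx\,
\bar\mu(\dd\by)\to\int|\bar b-\tilde b|\,\dd\bar\mu .
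\]
Such fields approximate $\bar b$ in $L^1(\bar\mu)$. Together with
(\ref{cont}), this gives
\[
\E\int_{-1}^{T+1}|b_\eps(s,X^\eps_s)-\bar b(s,X_s)|\,\dd s\to0,
\]
and the same holds for $a_\eps$ and $\bar a$. We may therefore pass to the
limit in the martingale identities for $S^\eps$. As test variables at time $s$
we use bounded continuous functions of $S|_{[-1,s]}$ and of integrals
$\int\chi\,\dd\xi$ with $\chi\in C_c([-1,s))$. It follows that $S$ is a
continuous semimartingale with coefficients $\bar b(s,X_s)$ and
$\bar a(s,X_s)$, in the usual augmentation of the filtration of $(S,\xi)$. In
particular $S_0=x_0$ and $X_T=X_{T+1}$. On an extension of the space, the
martingale part of $S$ is $\int\sigma(s,X_s)\dd W_s$ for a Brownian motion
$W$. This proves (\ref{sde}) and (\ref{occ}).

Fatou's lemma and (\ref{nulim}) give $\E\xi^i_T\le\nu^i(Q)$. The measure
$\dd\xi^{i,c}$ does not charge the jump times of $\xi$. So (\ref{cont}) and
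Fatou's lemma for weakly convergent measures give
\[
\int\varphi(s,X_s)\dd\xi^{i,c}_s
\le\liminf_{\eps\to0}\int\varphi(s,X^\eps_s)\dd\xi^{\eps,i}_s
\]
for bounded continuous $\varphi\ge0$. Taking expectations, we obtain
(\ref{dom}) for these $\varphi$, and hence for all Borel $\varphi\ge0$.
\hfill$\Box$

\paragraph{Proof of Lemma \ref{value}}
\emph{Step 1: bounded rates.} Let $u^N$ be the value function over the strong
controls with $\dd\xi=\alpha\,\dd s$ and $\alpha\in[0,N]^m$. This is a
recursive problem with a compact control set. By \cite{Pe,BL}, $u^N$ is
deterministic, and it is the unique bounded continuous viscosity solution of
\begin{equation}
\partial_tu^N+\tfrac12a_{jk}\partial_{jk}u^N+H^N
=N\sum_i(Du^N\cdot G^i+K^i)^-,\qquad u^N(T,\cdot)=\Phi,
\label{pen}
\end{equation}
where $H^N=H(\cdot,u^N,Du^N)$. This equation is semilinear and uniformly
parabolic. Its nonlinearity is Lipschitz in $(u^N,Du^N)$ and locally H\"older
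in $(t,x)$. So it has a bounded classical solution \cite{LSU}, and by
uniqueness $u^N\in C^{1,2}([0,T)\times\R^n)$.

The functions $u^N$ decrease with $N$, and they are uniformly bounded below by
comparison, because $K\alpha\ge0$. When one control is used from two initial
states, the terms $G\alpha$ and $K\alpha$ cancel in the differences. The usual
estimates for SDEs and BSDEs therefore give
\[
|u^N|+|Du^N|+|H^N|\le C,
\]
with $C$ independent of $N$. Put $\bar u=\lim_Nu^N$. Then $u\le\bar u$, and
$\bar u$ is bounded and Lipschitz in $x$.

\emph{Step 2: the gradient constraint and continuity in time.} Integrate
(\ref{pen}) against a nonnegative $\chi\in C_c^\infty((0,T)\times\R^n)$. Since
$a$ is Lipschitz in $x$, an integration by parts shows that the right side of
(\ref{pen}) is bounded in $L^1_{\rm loc}$, uniformly in $N$. Hence
$D\bar u\cdot G^i+K^i\ge0$ a.e. Thus
\begin{equation}
\bar u(s,x)\le\bar u(s,x+Gh)+Kh,\qquad x\in\R^n,\ h\in\R^m_+,
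\label{constr}
\end{equation}
for almost every $s$, and also for $s=T$ by (\ref{compat}).

Fix such an $s$ and let $t<s$. It\^o's formula for $u^N$ along
$\dd X=\sigma\dd W$, started from $(t,x)$, gives
$u^N(t,x)\le u^N(s,x)+C\sqrt{s-t}$. For the opposite bound, define the feedback
\[
\alpha^{N,i}=N\mathbf 1_{\{Du^N\cdot G^i+K^i<0\}} .
\]
By Girsanov's theorem, the equation $\dd X=\sigma\dd W+G\dd\xi$ with
$\dd\xi_r=\alpha^N(r,X_r)\dd r$ has a weak solution from $(t,x)$. It\^o's
formula, the inequality $u^N\ge\bar u$ and (\ref{constr}) give
\begin{align*}
u^N(t,x)&\ge\E\big[u^N(s,X_s)+K\xi_s\big]-C(s-t)\\
&\ge\E\,\bar u(s,X_s-G\xi_s)-C(s-t)\ \ge\ \bar u(s,x)-C\sqrt{s-t}.
\end{align*}
So $|\bar u(t,x)-\bar u(s,x)|\le C\sqrt{s-t}$ for all $t<s$. The times $s$ in
question are dense and include $T$. It follows that $\bar u$ is Lipschitz for
$\mathsf d$ on $Q$, and that (\ref{constr}) holds for every $s$. By Dini's
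theorem, $u^N\to\bar u$ locally uniformly.

\emph{Step 3: convergence of gradients.} Put $y=u^N-u^{N'}$. By Step 2,
$\partial_ty+\frac12a_{jk}\partial_{jk}y$ is bounded in $L^1_{\rm loc}$.
Multiplying it by $\chi y$ and integrating by parts, we get
\[
\int\chi|Dy|^2\le C_\chi\sup_{\operatorname{supp}\chi}|y| .
\]
As the gradients are bounded, $Du^N\to D\bar u$ in $L^{p'}$ on bounded subsets
of $Q$. Put $\bar H=H(\cdot,\bar u,D\bar u)$. From (\ref{pen}) we obtain
\begin{equation}
\partial_t\bar u+\tfrac12\dv(aD\bar u)-\beta\cdot D\bar u+\bar H\ge0
\qquad\text{in }\mathcal D'((0,T)\times\R^n).
\label{dist}
\end{equation}

\emph{Step 4: proof of (i).} Let $u_\eps=\bar u*\rho_\eps$ for
$\eps^2<t<T-\eps^2$. It satisfies $Du_\eps\cdot G^i+K^i\ge0$. By (\ref{dist}),
\[
\partial_tu_\eps+\tfrac12a_{jk}\partial_{jk}u_\eps+\bar H*\rho_\eps\ge R_\eps,
\]
where
\[
R_\eps(\bx)=\tfrac12\int\big(a_{jk}(\bx)-a_{jk}(\by)\big)
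\partial_j\rho_\eps(\bx-\by)\,\partial_k\bar u(\by)\,\dd\by
+\big((\beta\cdot D\bar u)*\rho_\eps\big)(\bx).
\]
This expression vanishes when $D\bar u$ is replaced by a constant vector. By
(A1), $|R_\eps(\bx)|$ is therefore at most a constant times the mean of
$|D\bar u-D\bar u(\bx)|$ over $B_\eps(\bx)$. So $R_\eps$ is uniformly bounded
and tends to zero a.e. Likewise $Du_\eps\to D\bar u$ and
$\bar H*\rho_\eps\to\bar H$, boundedly and a.e.

Take any control, and define $A$ with $\bar u$ in place of $u$. The triple of
this control solves (\ref{FP}) with the bounded drift obtained by conditioning
$b(s,X_s,v_s)$ on $(s,X_s)$. By Lemma \ref{compact}, its occupation measure is
absolutely continuous. We may therefore apply It\^o's formula to $u_\eps$ on
$[s_1,s_2]\subset(0,T)$, and let $\eps\to0$ by dominated convergence. The
terms coming from $\xi$, including its jumps, are at least
$-K(\xi_{s_2}-\xi_{s_1})$. We obtain
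\[
A_{s_2}-A_{s_1}\ge\int_{s_1}^{s_2}
\big[b(\cdot,v_s)\cdot D\bar u+f(\cdot,\bar u,\sigma^\top D\bar u,v_s)
-\bar H\big](s,X_s)\,\dd s\ge0 .
\]
The process $A$ is c\`adl\`ag, and (\ref{constr}) gives $A_0\ge0$ and
$\Delta A_T\ge0$. So $A$ is nonnegative and nondecreasing. By Lemma
\ref{comp}, every admissible control costs at least $\bar u(0,x_0)$. The same
argument applies from any initial point. Hence $u=\bar u$, which proves (i)
and the stated properties of $u$.

\emph{Step 5: proof of (ii).} Put $\hat b=b(\cdot,\hat v)$ and
$\ell=f(\cdot,u,\sigma^\top Du,\hat v)$, so that $\ell+\hat b\cdot Du=\bar H$.
Girsanov's theorem gives a control with $v_s=\hat v(s,X_s)$ and
$\dd\xi_s=\alpha^N(s,X_s)\dd s$. Let $(\mu^N,\nu^N,\pi^N)$ be its triple.
It\^o's formula for $u^N$ gives
\begin{align*}
u(0,x_0)+\E A_T&=\E\Big[\int_0^T\ell(s,X_s)\dd s+K\xi_T+\Phi(X_T)\Big]\\
&=u^N(0,x_0)+\int e^N\dd\mu^N,
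\end{align*}
where $e^N=\ell+\hat b\cdot Du^N-H^N$. We have
\[
|e^N|\le C\big(|u^N-u|+|Du^N-Du|\big)\le C .
\]
Since all $K^i>0$, the identity above bounds $\|\nu^N\|$ uniformly in $N$. By
Lemma \ref{compact}, the measures $\mu^N$ are then tight and bounded in $L^p$.
By Step 3, $e^N\to0$ in $L^{p'}$ on bounded sets. Hence
$\int e^N\dd\mu^N\to0$, and $\E A_T\to0$ along these controls. \hfill$\Box$

\end{document}
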